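# Exact Learning of Formulas in Parallel: A Short Proof of the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bshouty's theorem that, with polynomially many processors, learning read-once formulas from membership and equivalence queries takes $\Omega(n/\log n)$ parallel steps. The function "$x\ge c$" is a monotone read-once formula, and any query about it can be answered by comparing $c$ with one number. The learner must therefore search an ordered list of $2^n-1$ items. We also prove the companion bounds for read-once DNF and 2-DNF by one direct argument.

**Keywords:** exact learning, parallel search, read-once formulas, query lower bounds

## 1. Summary of results

Angluin et al. (1993) showed that read-once formulas are learnable in polynomial time and asked how much parallelism can help. Bshouty (1997), in the journal version of Bshouty & Cleve (1992), answered with lower bounds that hold even for arbitrary hypotheses and unlimited computation. These bounds are the main result of that paper, and we reprove them with explicit constants. With $p$ processors:

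- **Result A.** Monotone read-once formulas need at least $(n-1)/\log(p+1)$ steps. So do monotone DNF formulas with at most $n$ terms.
- **Result B.** Read-once DNF and 2-DNF formulas each need at least $\lfloor n/\lceil\log(pn+1)\rfloor\rceil$ steps, that is, $\lfloor n/k\rfloor$ steps with $k=\lceil\log(pn+1)\rceil$.

Together with the upper bounds proved below, Result A gives Bshouty's Result 4, and Result B gives his Results 1 and 2.

The simplest earlier proof of Result A that we know is Bshouty's. It first rewrites the learner so that membership steps alternate with single equivalence queries. It then hides blocks of $\Theta(\log p)$ bits in a nested formula, and shows by a case analysis that a counterexample reveals at most two bits of the next block. Our targets are his formulas with blocks of length one. The new observations are that these formulas are ordered like the integers, and that only the first point at which a hypothesis equals 1 matters. The rewriting of the learner, the blocks and the accounting for revealed bits all disappear.

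The other ingredients of this proof are classical. The formula for comparing two integers is folklore. Thresholds on a line are a standard example in sequential learning (Maass & Turán, 1992). Keeping the longest interval is the usual adversary for parallel search; see Snir (1985) for that problem.

For Result B we keep Bshouty's block construction, up to duality, and his idea of conceding one block at a time. He proves sequential lower bounds and transfers them to the parallel model through a simulation theorem and an estimate from the parallel Halving algorithm. We play against the parallel learner directly and treat both classes at once.

Bshouty (1997) also has four theorems about arbitrary classes, two of which (Theorems 1 and 3) are called the main theorem in their sections. Our lower bounds use none of them. We nevertheless derive all four from one lemma. For Theorems 1 and 3, whose original proofs are already short, the gain is only this unification. We do not reprove his Result 3, which is quoted from Bshouty et al. (1993).

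Section 2 fixes the model, and Section 3 treats arbitrary classes. Sections 4 and 5 prove Results A and B; their lower bounds depend only on Section 2. Section 6 lists the remaining gaps.

## 2. Preliminary definitions

A learner has to identify an unknown *target* $f$ from a known class $C$ of functions $\{0,1\}^n\to\{0,1\}$. We identify formulas with the functions they compute. A formula is *read-once* if no variable occurs twice, and *monotone* if it is built from variables by $\wedge$ and $\vee$. A *2-DNF* is a disjunction of terms with at most two literals each. The empty disjunction is 0. Logarithms are binary.

A *membership query* on an assignment $a$ returns $f(a)$. An *equivalence query* on a hypothesis $h$, which may be any boolean function, returns "yes" if $h=f$. Otherwise it returns a *counterexample*, an assignment on which $h$ and $f$ differ. A function is *refuted* once the learner knows such an assignment for it.

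In one *step*, a learner with $p$ processors asks at most $p$ queries, chosen from the answers of earlier steps. Computation is free. The learner is deterministic and must be correct for every target and every choice of counterexamples. In particular, it cannot halt while two members of $C$ are consistent with all the answers.

We keep the notation of Bshouty (1997):

- $ME_C(p)$ is the optimal worst-case number of steps.
- $E_C(p)$ is the same number when only equivalence queries are allowed, and $e_C=E_C(1)$.
- $e_C(m)$ is the optimal worst-case number of equivalence queries of a sequential learner that asks at most $m$ membership queries.

Lower bounds on these quantities pass from $C$ to every class containing $C$.

## 3. Bounds for parallel learning of arbitrary classes

The next lemma combines the majority vote of the Halving algorithm (Littlestone, 1988) with Bshouty's splitting of a class by membership queries. We use one fixed size threshold for all splits, which makes them easy to count. When the threshold is below 1, the splitting is the familiar proof of Bondy's theorem (Bondy, 1972).

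**Lemma 1.** *Let $V$ be a nonempty set of functions, which need not contain the target, and let $q\ge0$ be an integer. With at most $q$ simultaneous membership queries followed by one equivalence query, a learner can either receive "yes" or refute all but at most $|V|/(q+2)$ members of $V$.*

**Proof:** Put $\theta=|V|/(q+2)$ and start with the partition $\{V\}$. As long as the values at some assignment split some part into two pieces, both larger than $\theta$, make that split and record the assignment. All parts are larger than $\theta$, so we end with at most $q+1$ parts and at most $q$ recorded assignments.

Query these assignments. Functions in different parts disagree on one of them, so all unrefuted functions lie in one part $W$. Ask an equivalence query with the pointwise majority of $W$, breaking ties arbitrarily. At a counterexample, the members of $W$ that agree with the target form the smaller side of the vote (or one side of a tie). Since $W$ cannot be split, there are at most $\theta$ of them. □

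The following theorems are numbered as in Bshouty (1997) and hold for every nonempty class $C$.

**Theorem 1.** $E_C(p)\ge e_C/\lceil\log(p+1)\rceil$.

**Theorem 2.** $ME_C(p)\le 2\lceil \log|C|/\log(p+2)\rceil$.

**Theorem 3.** $ME_C(p)\ge e_C(m)$ *whenever $p=\lfloor m/e_C(m)\rfloor$ is defined and positive.*

**Theorem 4.** *A learner with $p$ processors and $t$ steps can be simulated in $2t$ steps, with at most $p$ membership queries in each odd step and at most one equivalence query in each even step.*

The original Theorem 4 uses $p(p-1)/2$ membership queries in each odd step. The original Theorem 1 has $\lceil\log p\rceil$ in the denominator. This differs from ours only when $p$ is a power of two, and Remark 1 shows that the change is needed.

**Proof of Theorems 1–4:** Each learner below halts as soon as it receives "yes".

For Theorem 1, simulate a parallel step by repeatedly applying Lemma 1, with $q=0$, to its unrefuted hypotheses. After at most $\lceil\log(p+1)\rceil$ applications, every hypothesis has a counterexample.

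For Theorem 2, repeatedly apply the lemma, with $q=p$, to the unrefuted members of $C$ until one is left.

For Theorem 4, consider a step with $r\ge1$ distinct hypotheses and at most $p-r$ membership queries. Apply the lemma to the hypotheses with $q=r-1$, asking the original membership queries along with the new ones. Since $r/(r+1)<1$, every hypothesis gets a counterexample. Steps without hypotheses need no change.

For Theorem 3, suppose $t=ME_C(p)<e_C(m)$. The learner of Theorem 4 asks at most $pt\le m$ membership queries and at most $t$ equivalence queries. This contradicts the definition of $e_C(m)$. □

## 4. Parallel complexity of monotone read-once formulas

This section contains our main proof.

**Result A.** *For the class $C$ of monotone read-once formulas on $n$ variables and every $p\ge1$,*

$$ME_C(p)\ \ge\ \frac{n-1}{\log(p+1)}.$$

*In particular, $ME_C(\mathrm{poly}(n))=\Omega(n/\log n)$. The same lower bound holds for monotone DNF formulas with at most $n$ terms. For the read-once class we also have $ME_C(p)=O(n\log n/\log p)$ when $2\le p\le 2^n$.*

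**Proof:** Read an assignment $x=x_1\cdots x_n$ as a binary integer, most significant bit first. For $0<c<2^n$ define

$$f_c(x)=1\iff x\ge c.$$

These functions are distinct. If $c=10\cdots0$, then $f_c=x_1$. Otherwise $c'=c_2\cdots c_n$ is nonzero and

$$f_c(x)=\begin{cases}x_1\wedge f_{c'}(x_2,\dots,x_n)&\text{if }c_1=1,\\ x_1\vee f_{c'}(x_2,\dots,x_n)&\text{if }c_1=0.\end{cases}$$

By induction, $f_c$ is a monotone read-once formula, and also a monotone DNF with at most $n$ terms.

Give each query an integer *pivot* $t$. The pivot of a membership query is the queried assignment. The pivot of an equivalence query on $h$ is the least $t$ with $h(t)=1$, or $2^n$ if $h=0$. The following answers are correct for the target $f_c$.

| | $c<t$ | $c>t$ |
|---|---|---|
| membership query | $1$ | $0$ |
| equivalence query | counterexample $t-1$ | counterexample $t$ |

Indeed, if $c<t$ then $h(t-1)=0$ and $f_c(t-1)=1$. If $c>t$ then $h(t)=1$ and $f_c(t)=0$.

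The adversary keeps integers $a<b$ such that every $f_c$ with $a<c<b$ is consistent with its answers. It starts with $a=0$ and $b=2^n$. The pivots of a step cut the interval $(a,b)$ into at most $p+1$ open intervals, and the adversary keeps a longest one. That interval lies entirely on one side of each pivot, so the table gives answers that are correct for every $c$ in it.

After $s$ steps, $b-a\ge 2^n/(p+1)^s$. The learner can halt only when $b-a\le2$, since otherwise two targets remain. Hence $(p+1)^s\ge2^{n-1}$, which is the lower bound.

For the upper bound, write a nonconstant read-once formula in prefix notation, with negations only on variables. This is a word of length less than $2n$ over $2n+2$ symbols. So there are $2^{O(n\log n)}$ read-once functions, and Theorem 2 applies. □

**Remark 1.** The argument is exact for the class $T=\{f_c\}$. An equivalence query on $f_t$ tells whether $c<t$, $c=t$ or $c>t$. Thus at most $p$ evenly spaced queries either find $c$ or reduce an interval of length $L$ to length at most $\lceil L/(p+1)\rceil$. It follows that

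$$E_T(p)=ME_T(p)=\left\lceil\frac{n-1}{\log(p+1)}\right\rceil.$$

For $n=4$ this gives $e_T=3$ and $E_T(2)=2$, so Theorem 1 fails with $\lceil\log p\rceil$ in the denominator.

**Remark 2.** The table also handles randomized learners. Complete it by fixing, for each query, a correct answer in the case $c=t$. The answers in a step then depend only on which pivot equals $c$, or which gap between pivots contains $c$. There are at most $2p+1$ possibilities. For fixed random bits, an $s$-step learner therefore identifies at most $(2p+1)^s$ of the $2^n-1$ targets. By averaging, success with probability at least $1/2$ on every target requires $(2p+1)^s\ge(2^n-1)/2$.

## 5. Parallel complexity of read-once DNF and 2-DNF formulas

In both classes, the part of a formula that reads one block of variables can be changed at a single point. The adversary makes one such change in each step, at a point the learner has not seen.

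**Result B.** *Let $C$ consist of the read-once DNF formulas, or of the 2-DNF formulas, on $n$ variables. For $p\ge1$ and $k=\lceil\log(pn+1)\rceil$,*

$$ME_C(p)\ \ge\ \max\{1,\lfloor n/k\rfloor\}\ =\ \Omega\!\left(\frac{n}{\log n+\log p}\right).$$

*In particular, $ME_C(\mathrm{poly}(n))=\Omega(n/\log n)$. When $2\le p\le2^n$, we also have $ME_C(p)=O(n\log n/\log p)$ for read-once DNF and $ME_C(p)=O(n^2/\log p)$ for 2-DNF.*

**Proof:** One step is needed because $|C|>1$, so assume $l=\lfloor n/k\rfloor\ge2$.

Define $g$ on $\{0,1\}^k$ by $g=0$ for read-once DNF, and by $g(y)=y_1\vee\dots\vee y_k$ for 2-DNF. For nonzero $c\in\{0,1\}^k$, let $g_c$ be $g$ with its value at $c$ reversed. In the first case $g_c$ is a single term. In the second case it is the 2-DNF

$$g_c(y)=\bigvee_{i:\,c_i=0}y_i\ \vee\bigvee_{i\ne j:\ c_i=c_j=1}(y_i\wedge\bar y_j),$$

because this formula vanishes exactly at $0$ and $c$.

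Take disjoint blocks $y^{(1)},\dots,y^{(l)}$ of $k$ variables and put

$$F_0=g(y^{(1)})\vee\dots\vee g(y^{(l)}).$$

We obtain $F_i$ from $F_{i-1}$ by replacing $g$ with some $g_c$ in block $i$. Every $F_i$ lies in $C$. The functions $F_{i-1}$ and $F_i$ agree wherever block $i$ is not $c$. They differ at the assignment with $c$ in block $i$ and zeros elsewhere, since all the block functions vanish at $0$.

The adversary plays $l-1$ steps and never says "yes". Each of its answers therefore fixes the value of the target at just one assignment. At most $p(l-1)<2^k-1$ assignments are ever fixed. So at any moment some nonzero $c$ is not block $i$ of any fixed assignment. With this $c$, the adversary can *switch* from $F_{i-1}$ to a different function $F_i$ while keeping all its answers correct.

In step $i$, the adversary first answers according to $F_{i-1}$, postponing the equivalence queries whose hypothesis is $F_{i-1}$ itself. It then switches to $F_i$ and answers the postponed queries with an assignment on which $F_{i-1}$ and $F_i$ differ.

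After $l-1$ steps, one more switch is available. Thus two distinct functions $F_{l-1}$ and $F_l$ are consistent with all the answers, and the learner needs at least $l$ steps.

The upper bounds follow from Theorem 2, since there are $2^{O(n\log n)}$ read-once functions and $2^{O(n^2)}$ functions with a 2-DNF. □

## 6. Conclusion and open problems

Monotone read-once formulas are hard to learn in parallel because they contain ordered search on an exponentially long list. On that subclass, an arbitrary equivalence query is worth no more than one comparison. Read-once DNF and 2-DNF are hard because one fresh block pays for a whole step of queries.

For polynomially many processors, the bounds proved here leave the same gaps as in Bshouty (1997): a factor of $\log n$ for the read-once classes and a factor of $n$ for 2-DNF. For finite automata the corresponding complexity is known up to a constant factor (Balcázar et al., 1994). By Remark 1, a stronger lower bound for monotone read-once formulas would need targets other than the functions $f_c$. One candidate is to hide the order of the variables as well as $c$.
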